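\documentclass[aps,prl,10pt,a4paper,reprint,nofootinbib,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usetikzlibrary{shapes.geometric,arrows.meta}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\indep}{\mathbin{\perp\!\!\!\perp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Spurious quantum correlations from Hardy's paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bell's correlations have no classical causal explanation that is free of fine
tuning. Khanna, Pusey and Colbeck [arXiv:2609.04157] showed that other quantum
correlations can behave differently: they are non-classical in one causal
structure, yet classical and not fine tuned in a second with the same causal
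order. Here we give a short, self-contained proof of their theorem. Our example
has four three-valued variables and is built from Hardy's state. It is
non-classical because $1/12<1/6$, and a single observation about which outcomes
are possible shows that it is not fine tuned. There are no parameters to adjust,
no numerical evaluations and no exhaustive check of conditional independences.
\end{abstract}
\maketitle

\section{Introduction}
Bell's theorem~\cite{bell} rules out classical explanations of certain quantum
correlations in one causal structure. Wood and Spekkens~\cite{wood} showed that
changing the structure is of little help. Every classical explanation is fine
tuned, meaning that the correlations have a conditional independence for which
the structure does not account.

Khanna, Pusey and Colbeck~\cite{KPC} recently found that this does not extend to
all causal structures. Their main result concerns the structure $H_1$ of
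Figure~\ref{fig}. It supports quantum correlations that are neither classical
nor fine tuned, but all of these are \emph{spurious}: adding one arrow, which
leaves the causal order unchanged, explains them classically without fine
tuning.

Most of the work lies in finding one quantum distribution that is non-classical
and also has no unwanted independence. In~\cite{KPC}, entanglement
swapping~\cite{swap} with Pauli corrections is used to reproduce a quantum
violation~\cite{chaves,himbeeck} of Bonet's instrumental
inequality~\cite{bonet}. The natural version of that strategy is fine tuned, so
three angles are perturbed. The violation is then recomputed trigonometrically,
and all the candidate independences are tested exhaustively.

We keep two ideas from these works: swapping entanglement at $C$~\cite{KPC}, and
using one party's outcome as the other's setting~\cite{chaves,himbeeck}. Our
change is to condition on a single value of $C$, which prepares a state
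exhibiting Hardy's paradox~\cite{hardy}, in the form presented in~\cite{methot}
and credited there to Brassard. No corrections are then needed. More
importantly, the impossible events of the paradox can be arranged so that each
variable has a value that excludes a value of each of the others, apart from the
one pair that has to be independent. This disposes of all the unwanted
independences at once. Hardy's argument has previously been related to the
instrumental structure, in a setting with interventions, in~\cite{poderini}.

At the end we add a direct proof of the complementary result of~\cite{KPC}, that
two other structures have no spurious correlations. The main theorem does not
depend on it.

\section{Classical and quantum correlations in a causal structure}
We use the notions of~\cite{KPC}. A \emph{causal structure} is a directed
acyclic graph whose nodes are marked as observed or latent. Variables have
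finite ranges, and each node counts as one of its own ancestors.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=Latex,
 o/.style={draw,regular polygon,regular polygon sides=3,inner sep=0.5pt},
 l/.style={draw,circle,inner sep=2pt}]
\node[o] (D) at (0,0) {$D$};
\node[o] (E) at (1.7,0) {$E$};
\node[o] (F) at (5.1,0) {$F$};
\node[l] (B) at (1.7,1.4) {$B$};
\node[o] (C) at (3.4,1.4) {$C$};
\node[l] (A) at (5.1,1.4) {$A$};
\foreach \x/\y in {A/C,A/F,B/C,B/E,D/E,C/F,E/F} \draw[->] (\x)--(\y);
\draw[->,dashed] (D) to[bend right=25] (F);
\end{tikzpicture}
\caption{$H_1$ has latent nodes $A,B$ and arrows $A\to C$, $A\to F$, $B\to C$,
$B\to E$, $D\to E$, $C\to F$, $E\to F$. Adding the dashed arrow $D\to F$ gives
$G_1$.}
\label{fig}
\end{figure}

A distribution $P$ on the observed nodes is \emph{classically compatible} with a
structure if it is a marginal of a product of conditional distributions, one for
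each node given its parents. For $H_1$ this reads
\begin{equation}\label{cl}
P(cdef)=Q(d)\sum_{ab}Q(a)Q(b)Q(c|ab)Q(e|bd)Q(f|ace),
\end{equation}
and for $G_1$ the last factor becomes $Q(f|acde)$. It is \emph{quantum
mechanically compatible} with $H_1$ if
\begin{equation}\label{qu}
P(cdef)=P(d)\tr\!\big[(M^f_{c,e}\otimes N^c\otimes K^e_d)
(\rho_A\otimes\rho_B)\big].
\end{equation}
Here the state $\rho_A$ is shared by $F$ and $C$, the state $\rho_B$ is shared
by $C$ and $E$, and $\{M^f_{c,e}\}_f$, $\{N^c\}_c$, $\{K^e_d\}_e$ are POVMs on
the systems held by $F$, $C$, $E$ respectively.

\begin{definition}[$d$-separation]
An interior node of a path is a \emph{collider} if both of its arrows on the
path point into it. A set $Z$ \emph{blocks} the path if it contains an interior
non-collider, or if some collider is not an ancestor of any node of $Z$. For
disjoint sets $X,Y,Z$, with $X$ and $Y$ non-empty, we write $X\perp Y|Z$ if $Z$
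blocks all paths between $X$ and $Y$.
\end{definition}

Conditional independence is written $X\indep Y|Z$. Either relation, if it holds
for sets $X$ and $Y$, holds for each node of $X$ and each node of $Y$ with the
same $Z$. To exclude such relations we may therefore take $X$ and $Y$ to be
single nodes.

\begin{definition}[Fine tuning]
$P$ is \emph{I-compatible} with $H$ if every $d$-separation among the observed
nodes of $H$ is a conditional independence of $P$. Such a $P$ is \emph{faithful}
if it has no other conditional independences, and \emph{fine tuned} otherwise.
It is \emph{non-classical and non-fine tuned (NCNFT)} in $H$ if it is faithful
but not classically compatible with $H$.
\end{definition}

\begin{definition}[Spurious correlations]
A distribution that is NCNFT in $H$ is \emph{spurious} if it is classically
compatible with, and faithful to, some structure $G$. It is \emph{spurious
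respecting the causal partial order} if $G$ can be chosen so that its directed
paths define the same partial order as those of $H$.
\end{definition}

With this last condition, any placement of the variables in spacetime that is
consistent with $H$ is also consistent with $G$.

\section{Results}
The main result of~\cite{KPC} (Theorem~3 there, together with the existence
statement supplied by Lemma~4 there) is the following.

\begin{theorem}\label{main}
(i) Every distribution that is NCNFT in $H_1$ is spurious respecting the causal
partial order. (ii) Some distribution that is quantum mechanically compatible
with $H_1$ is NCNFT in $H_1$.
\end{theorem}

We begin by reading off the $d$-separations.

\begin{lemma}\label{dsep}
In both $H_1$ and $G_1$, the only $d$-separation among observed nodes is
$C\perp D$, with empty conditioning set.
\end{lemma}
\begin{proof}
In both graphs $C$ and $D$ have no common ancestor, so every path between them
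has a collider and $C\perp D$. For the other cases we give an unblocked path in
$H_1$, which stays unblocked in $G_1$. No set of other observed nodes blocks
$C\to F$, $D\to E$, $E\to F$ or $C\leftarrow B\to E$. For $C,D$ and non-empty
$Z$, use $C\leftarrow B\to E\leftarrow D$. For $D,F$, use $D\to E\to F$ if
$E\notin Z$, use $D\to E\leftarrow B\to C\to F$ if $Z=\{E\}$, and use
$D\to E\leftarrow B\to C\leftarrow A\to F$ if $Z=\{C,E\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
For any $P$ with $C\indep D$, the chain rule gives
\[
P(cdef)=P(c)P(d)P(e|cd)P(f|cde).
\]
This is a classical model in $G_1$: give $B$ the distribution of $C$ and let $C$
copy $B$. By Lemma~\ref{dsep}, a distribution faithful to $H_1$ has $C\indep D$
and is faithful to $G_1$. The two partial orders agree because $H_1$ already
contains $D\to E\to F$.
\end{proof}

Summing~\eqref{qu} over $f$ and then $e$ shows that every quantum distribution
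in $H_1$ has $C\indep D$. All of them are therefore I-compatible with $H_1$ and
classical in $G_1$.

We now construct the example for part~(ii). Let
$\ket\pm=(\ket0\pm\ket1)/\sqrt2$, and let
\[
\ket\psi=(\ket{01}+\ket{10}+\ket{11})/\sqrt3
\]
be Hardy's state. Each of $A$ and $B$ emits $(\ket{00}+\ket{11})/\sqrt2$, and
$D$ is uniform on $\{0,1,2\}$. The node $C$ measures the projectors
\[
N^0=\proj\psi,\quad N^1=\proj{00},\quad N^2=\openone-N^0-N^1.
\]
The nodes $E$ and $F$ measure their qubits and label the results as follows:
\[
\begin{array}{lll}
E\text{ when }D=0:&\ket0\mapsto0,&\ket1\mapsto1;\\
E\text{ when }D=1:&\ket1\mapsto0,&\ket0\mapsto2;\\
E\text{ when }D=2:&\ket+\mapsto0,&\ket-\mapsto2;\\[3pt]
F\text{ when }C=E=0:\quad&\ket+\mapsto0,&\ket-\mapsto1;\\
F\text{ when }E=2:&\ket1\mapsto0,&\ket0\mapsto2.
\end{array}
\]
In all other cases $F=0$. Call the resulting distribution $P^*$. It is of the
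form~\eqref{qu} by construction.

The state of the four qubits is $\frac12\sum_{ij}\ket{ij}_C\ket{ij}_{EF}$, so
projecting the qubits of $C$ onto a real unit vector $\ket v$ leaves
$\frac12\ket v$ with $E$ and $F$. Thus $C=0$ and $C=1$ each have probability
$1/4$, and they leave the states $\ket\psi$ and $\ket{00}$ respectively. Writing
the qubit of $E$ first,
\begin{align*}
\sqrt3\,\ket\psi&=\ket0\ket1+\sqrt2\,\ket1\ket+\\
&=\tfrac32\ket+\ket+-\tfrac12\ket+\ket--\tfrac1{\sqrt2}\ket-\ket0 .
\end{align*}
The first line gives the rows $d=0,1$, and the second the row $d=2$, of the
following table of $12\,P^*(ef|d,C{=}0)$:
\begin{equation}\label{tab}
\begin{array}{c|ccccc}
ef&00&01&10&20&22\\\hline
d=0&2&2&8&0&0\\
d=1&8&0&0&4&0\\
d=2&9&1&0&0&2
\end{array}
\end{equation}
Pairs $ef$ that are not listed have probability zero.

\begin{lemma}\label{nc}
$P^*$ is not classically compatible with $H_1$.
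\end{lemma}
\begin{proof}
Suppose that~\eqref{cl} holds. Draw $a,b,c$, then draw a response $e_d$ from
$Q(e|bd)$ for every $d$, and a response $f_e$ from $Q(f|ace)$ for every $e$.
None of this involves $D$. Conditioned on $c=0$, the pair $(e_d,f_{e_d})$ is
therefore distributed according to row $d$ of~\eqref{tab}, for each $d$.

By row $0$, the event $f_0=1$ has probability at least $2/12$. On this event the
pair in row $1$ cannot be $00$, so it is $20$, and $f_2=0$. The pair in row $2$
can then be neither $00$ nor $22$, so it is $01$. But $01$ has probability only
$1/12$ in row~$2$.
\end{proof}

\begin{lemma}\label{nft}
The only conditional independence of $P^*$ is $C\indep D$.
\end{lemma}
\begin{proof}
The possible outcomes have two properties.

(a) \emph{Each variable can equal $1$ while the other three equal $0$.} The
outcomes $cdef=0100$, $0010$ and $0001$ appear in~\eqref{tab}, and $1000$ occurs
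whenever $C=1$ and $D=0$.

(b) \emph{Two variables can both equal $1$ only if they are $C$ and $D$, and
then $E=F=2$.} Indeed, $F=1$ requires $C=E=0$, and hence $D\ne1$ by~\eqref{tab}.
Next, $E=1$ requires $D=0$ and the result $\ket1$, which excludes $C=1$.
Finally, if $C=D=1$ then the state $\ket{00}$ gives $E=F=2$.

Now take two variables $X,Y$ and a set $Z$ of other variables, with $Z$
non-empty if $\{X,Y\}=\{C,D\}$. Condition on every variable in $Z$ being $0$.
The events $X=1$ and $Y=1$ each have positive probability by~(a), but they never
occur together by~(b). Hence $X\indep Y|Z$ fails.
\end{proof}

Lemmas~\ref{dsep} and~\ref{nft} show that $P^*$ is faithful to $H_1$, and
Lemma~\ref{nc} shows that it is not classical there. This proves part~(ii) and
completes the proof of Theorem~\ref{main}.

\medskip
We finish with the separate negative result, Theorem~4 of~\cite{KPC}. The
structure $H_4$ has latent nodes $B,C$ and arrows $F\leftarrow A\to E$ and
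$F\leftarrow B\to D\leftarrow C\to E$. The bi-locality structure has latent
nodes $A,B$ and arrows $S_i\to O_i$ for $i=1,2,3$ and
$O_1\leftarrow A\to O_2\leftarrow B\to O_3$. The original proof uses the IC*
algorithm~\cite{pearl} and the graph reductions of~\cite{HLP}. One can instead
regroup the randomness of a classical model directly, in the spirit of those
reductions.

\begin{theorem}
No NCNFT distribution in $H_4$ or in the bi-locality structure is spurious.
\end{theorem}
\begin{proof}
Let $P$ be I-compatible with one of these structures, and classical and faithful
in some $G$. We show that $P$ is classical in the original structure. Drawing
responses in advance makes each node of $G$ a function of its parents and of its
own independent noise variable. Let $R_X$ be the set of noise variables of the
ancestors of $X$ in $G$, so that $R_X$ determines $X$. If $X\indep Y$, then
faithfulness forbids a common ancestor, so $R_X\cap R_Y=\emptyset$.

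For bi-locality, put $U_i=R_{O_i}\setminus R_{S_i}$. We have $O_1\indep O_3$,
and $S_i\indep S_j$ and $S_i\indep O_j$ for $i\neq j$. So the $R_{S_i}$ are
disjoint from each other and from all the $U_j$, and $U_1\cap U_3=\emptyset$.
Let $A$ carry $U_1$, let $B$ carry $U_3$, and let $O_2$ draw the rest of $U_2$
privately. Each $O_i$ also draws $R_{S_i}$ from its conditional distribution
given $S_i$, and then computes its value as in $G$. This reproduces $P$.

For $H_4$ and $X\in\{E,F\}$, let $W_X$ be the set of noise variables of $X$ and
of the nodes with a directed path to $X$ that avoids $A$. Then $A$ and $W_X$
determine $X$. Faithfulness gives $E\perp F|A$ in $G$, so
$W_E\cap W_F=\emptyset$. Moreover, at most one of these sets meets $R_A$.
Otherwise, directed paths to $A$ from the two sides would first meet at an
ancestor of $A$. This would give a path from $E$ to $F$ with that node as its
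only collider, which $A$ does not block. Also $R_D\cap R_A=\emptyset$, since
$A\indep D$. Let $B$ carry $W_F\setminus R_A$, let $C$ carry
$W_E\setminus R_A$, and let $D$ draw the rest of $R_D$ privately. If one of
$E,F$ needs variables in $R_A$, it draws them from their conditional
distribution given $A$. Again this reproduces $P$.
\end{proof}

\section{Conclusion}
Spurious quantum correlations follow from the chain rule and Hardy's paradox.
The impossible events of the paradox both obstruct a classical model in $H_1$
and help to certify that there is no fine tuning. Our example differs from that
of~\cite{KPC}, in which $C$ has four values and $E,F$ have two. We have not
treated the further examples that are mentioned there without full proof.

The exact zeros are only a convenience. For any classical distribution in $H_1$,
the proof of Lemma~\ref{nc} gives the Bonet-type inequality
\[
P(01|D{=}0,C{=}0)\le P(01|D{=}2,C{=}0)+\epsilon_1+\epsilon_2,
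\]
where $\epsilon_d$ is the probability, given $D=d$ and $C=0$, of a pair $ef$
that is impossible in row $d$ of~\eqref{tab}. Violating this inequality is an
open condition, and so is the failure of each conditional independence. Every
quantum distribution in $H_1$ on the same ranges that is sufficiently close to
$P^*$ is therefore spurious as well.

\end{document}
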